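\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dL}{d_{\mathrm{Lee}}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title[Proportionality of Hamming and Lee Distances]{Sharp Limits on the Proportionality of Hamming and Lee Distances to the Euclidean Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khuzani, Ye, Napel and Xing train the Sch\"onberg measure of a kernel hash to make the distance between code-words proportional to the Euclidean distance, and they propose $q$-ary kernel codes compared in the Lee metric. We determine how far these two ideas can go. Let $\eps$ be small and $L=\log(1/\eps)$. First, suppose that a random hash from $\R^d$ to $\Z_q$, with $d\ge L^3$, has expected Lee distance between $(1-\eps)ar$ and $ar$ at every Euclidean distance $r\le1$. We prove that $a\le\lfloor q/2\rfloor/\sqrt{\pi(L-O(\log L))}$, where the constant $\pi$ is optimal. Second, for $n\ge\eps^{-3}$, we prove that $\Theta\big((1+\sqrt L/q)\,\eps^{-2}\log n\big)$ symbols are necessary and sufficient for the rescaled Lee distance to reproduce, with additive error $\eps$, the distances in a worst-case Euclidean set of $n$ points and diameter at most one. The lower bound holds even for codes fitted to the data. Binary codes therefore exceed the Johnson--Lindenstrauss dimension by a factor of order exactly $\sqrt{\log(1/\eps)}$. Third, in the same setting, the binary kernel code of Raginsky and Lazebnik with the best Sch\"onberg measure needs $\Theta(\eps^{-5/2}\log n)$ bits.
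\end{abstract}

\maketitle

\section{Introduction}

Hash codes replace high dimensional vectors by short words that can be compared quickly. In a retrieval task, the distance between two words stands in for the distance between the vectors, and it is most easily interpreted when the two are proportional. The distance per symbol is bounded, so its graph against the Euclidean distance must eventually flatten. One can postpone the flattening by making the symbols less sensitive. Fewer symbols then distinguish any given pair, and the code has to be longer.

Khuzani, Ye, Napel and Xing \cite[Section 5]{KYNX} approach this difficulty through kernel learning. They take a straight line through the origin as the ideal curve, and they train the Sch\"onberg measure of a radial kernel to bring the binary code of Raginsky and Lazebnik \cite{RL} closer to it. They also construct codes over $\Z_q$ that are compared in the Lee metric. In their experiments, training straightens the curve, and increasing $q$ helps at first and then ceases to help.

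In this paper we find the limits of both effects. In high dimension, we determine how high the curve of an arbitrary hash can rise while it stays within a factor $1-\eps$ of a line, including the leading constant. We then determine the optimal worst-case code length for $n\ge\eps^{-3}$ points, up to a universal factor and for every $q$. The length falls like $1/q$ until $q\asymp\sqrt{\log(1/\eps)}$, and larger alphabets gain only a constant. Finally, we show that the binary kernel code misses the optimal length by a power of $1/\eps$, however its Sch\"onberg measure is trained.

\subsection{Related works}
The closest results concern binary embeddings. For the geodesic distance on a sphere, random hyperplanes give an exactly linear curve \cite{Cha}, so $O(\eps^{-2}\log n)$ bits suffice for additive error $\eps$. This is optimal for data-oblivious codes \cite{YCP}. For the Euclidean distance, Dirksen and Stollenwerk \cite{DS} and Dirksen, Mendelson and Stollenwerk \cite{DMS} use randomly shifted hyperplanes. For $n$ points in the unit ball, their theorems give $O(\eps^{-2}\log(1/\eps)\log n)$ bits. Larsen and Nelson \cite{LN} proved that Euclidean dimension reduction needs $\Omega(\eps^{-2}\log n)$ coordinates, and Alon and Klartag \cite{AK} proved that any sketch of the distances needs this many bits per point. To our knowledge, no larger lower bound was known for general Hamming or Lee codes. We show that the answer for binary codes lies strictly between these upper and lower bounds.

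The hash that attains our bounds is not new. It is the quantized Gaussian projection of Datar, \textit{et al.} \cite{DIIM} (see also \cite{Jac}), reduced modulo $q$. For $q=2$ it is the universal quantizer of Boufounos \cite{Bou}, whose nearly linear curve is computed in \cite{BRM}. Jim\'enez and Raj \cite{JR} use the $q$-ary version with the Lee distance. Our contribution is the proof that no other hash does better. A separate line of work aims to reproduce a kernel or its induced distance; see, \textit{e.g.}, \cite{CJWW,GW}.

Our proofs use several known ideas. The bound on the curve starts from Ledoux's inequality between heat flow and perimeter \cite{Led} and from the gradient estimate of Bakry and Ledoux \cite{BL}. Mossel and Neeman \cite{MN} used that estimate to study near-equality in Gaussian isoperimetry. The bound on the length follows the encoding method of \cite{LN,AK}, and its random queries and randomized rounding are modeled on \cite{AK}. Testing a metric against signed measures goes back to Alexander and Stolarsky \cite{AS}. The observation that most cuts of a nearly isometric $\ell_1$ embedding respect collinear triples underlies \cite{CK,LR}.

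\subsection{Paper Outline} The remaining sections have the following content.
\begin{itemize}[leftmargin=*]
\item \textit{The Proportionality Problem}: Section \ref{sec:prelim} describes two hashes and defines proportionality for expected distances and for finite codes.
\item \textit{Limits for Arbitrary Codes}: Section \ref{sec:main} states the optimal slope and the optimal code length.
\item \textit{Limits of Kernel Learning}: Section \ref{sec:kernel} states what the choice of a Sch\"onberg measure can achieve. All proofs are in the appendices.
\end{itemize}

\section{Preliminaries and the Proportionality Problem for Hash Codes}\label{sec:prelim}

In this section, we fix the objects of study. Logarithms are natural, and $G$ always denotes a standard Gaussian vector. The letters $c,C$ denote positive universal constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

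\subsection{The Lee Distance and Two Hashes}
Let $q\ge2$ and $\ell\df\lfloor q/2\rfloor$. For $u,v\in\{0,\dots,q-1\}$, the Lee distance is $\dL(u,v)\df\min\{|u-v|,q-|u-v|\}$. On $\Z_q^m$ it is summed over the coordinates, and for $q=2$ it is the Hamming distance. The arcs $I_i\df\{i,\dots,i+\ell-1\}\subset\Z_q$ satisfy
\begin{align}\label{eq:arcs}
\sum_{i\in\Z_q}\big|\one_{I_i}(u)-\one_{I_i}(v)\big|=2\,\dL(u,v).
\end{align}

A \textit{hash} is a jointly measurable random map $F:\R^d\to\Z_q$. Our first example starts from a radial kernel $\int_0^\infty e^{-\xi\|x-y\|^2}\mu(\mathrm d\xi)$, where the probability measure $\mu$ is its Sch\"onberg measure \cite{Sch}. The associated \textit{kernel hash} \cite{RL}, \cite[Lemma 5.2]{KYNX} is
\begin{align}\label{eq:kernelhash}
F_\mu(x)\df\one\big\{\cos(\sqrt{2\xi}\,G\cdot x+b)+t\ge0\big\}.
\end{align}
Here $\xi\sim\mu$, $b\sim\mathrm{Uniform}[-\pi,\pi]$, $t\sim\mathrm{Uniform}[-1,1]$ and $G$ are independent. Our second example is the \textit{modular hash} with parameter $\kappa>0$,
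\begin{align}\label{eq:modular}
Q_\kappa(x)\df\lfloor\kappa\,G\cdot x+t\rfloor\bmod q,\qquad t\sim\mathrm{Uniform}[0,1].
\end{align}
Up to a relabeling of the symbols, it is the hash of \cite[Lemma 5.3]{KYNX} with the random feature map replaced by a multiple of the identity.

\subsection{Proportionality}
We choose the unit of length so that the distances of interest are those up to one.

\begin{definition}\textsc{(Linear Hash)}
A hash $F$ is \textit{$\eps$-linear with slope $a>0$} if
\begin{align*}
(1-\eps)\,a\|x-y\|\le\E\,\dL(F(x),F(y))\le a\|x-y\|
\end{align*}
for all $x,y\in\R^d$ with $\|x-y\|\le1$. The supremum of the possible slopes is $a_*(d,\eps,q)$.
\end{definition}

This definition covers codes with many dependent symbols, since the distance per symbol is the expected distance in a uniformly chosen coordinate. For a code of finite length the distances are integers, and so we allow an additive error.

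\begin{definition}\textsc{(Proportional Code)}
Let $S$ be a finite subset of a Euclidean space. A map $F:S\to\Z_q^m$ is an \textit{$\eps$-proportional code} of length $m$ if, for some \textit{scale} $k>0$,
\begin{align*}
\big|\dL(F(x),F(y))-k\|x-y\|\big|\le\eps k
\end{align*}
for all $x,y\in S$ with $\|x-y\|\le1$. We write $m_*(n,\eps,q)$ for the least $m$ such that every set of at most $n$ points, in any dimension, has such a code.
\end{definition}

Both the code and its scale may depend on $S$ in an arbitrary way.

\section{Main Results}\label{sec:main}

In this section, we state the limits that apply to every hash and every code.

\subsection{Assumptions}
Let $L\df\log(1/\eps)$. Each theorem specifies which of the following conditions it uses.
\begin{itemize}
\item[\textbf{(A.1)}] The error satisfies $0<\eps\le\eps_0$ for a sufficiently small universal constant $\eps_0$.
\item[\textbf{(A.2)}] The dimension satisfies $d\ge L^3$.
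\item[\textbf{(A.3)}] The number of points satisfies $n\ge\eps^{-3}$.
\end{itemize}
Some condition like \textbf{(A.2)} is needed. If $G$ in Eq. \eqref{eq:modular} is replaced by a uniform unit vector and $\kappa=\ell$, the hash is exactly linear, with a slope of order $q/\sqrt d$.

\subsection{The optimal slope}

\begin{theorem}\textsc{(Optimal Slope of a Linear Hash)}\label{thm:slope}
Under \textbf{(A.1)} and \textbf{(A.2)}, for every $q\ge2$,
\begin{align*}
\frac{\lfloor q/2\rfloor}{\sqrt{\pi L}}\;\le\;a_*(d,\eps,q)\;\le\;\frac{\lfloor q/2\rfloor}{\sqrt{\pi(L-4\log L-C)}}.
\end{align*}
The slope on the left is attained by the modular hash with $\kappa=\ell/\sqrt{2L}$.
\end{theorem}

We prove Theorem \ref{thm:slope} in Appendix \ref{app:slope}. The upper bound can be rewritten as
\begin{align}\label{eq:nonlin}
\eps\log^4(1/\eps)\ge c\exp\Big(-\frac{\ell^2}{\pi a^2}\Big),
\end{align}
while the modular hash achieves $\eps=\exp(-\ell^2/(\pi a^2))$. The least possible deviation $\eps$ from a line of given slope is thus determined up to a factor $O(\log^4(1/\eps))$.

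\subsection{The optimal code length}

\begin{theorem}\textsc{(Optimal Length of a Proportional Code)}\label{thm:length}
Under \textbf{(A.1)} and \textbf{(A.3)}, for every $q\ge2$,
\begin{align*}
m_*(n,\eps,q)\asymp\bigg(1+\frac{\sqrt{\log(1/\eps)}}{q}\bigg)\frac{\log n}{\eps^2}.
\end{align*}
The lower bound holds already for sets of diameter at most one. For every set of $n$ points, independent copies of a modular hash attain the upper bound with probability at least $1-1/n$.
\end{theorem}

We prove Theorem \ref{thm:length} in Appendix \ref{app:length}. Three remarks are in order.

First, the gain from a larger alphabet stops at $q\asymp\sqrt L$. This is a worst-case counterpart of the diminishing return observed in \cite{KYNX}.

Second, a code-word occupies $m\log_2q$ bits. The minimum of $(1+\sqrt L/q)\log q$ over $q\ge2$ is of order $\log L$. Hence the best Lee code over any alphabet uses
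\begin{align*}
\Theta\big(\eps^{-2}\log n\cdot\log\log(1/\eps)\big)\ \text{bits per point.}
\end{align*}

Third, the lower bound needs more than a bound on the slope. We show that a binary code must have $k\le Cm/\sqrt L$. However, a word of length $m$ and weight $k$ can carry about $k\log(m/k)$ bits, so direct counting loses a factor $\log L$. The key step uses collinear triples and hypercontractivity to show that sparse coordinates cannot supply this extra information.

\section{Application to Kernel Locality Sensitive Hashing}\label{sec:kernel}

We now restrict attention to the hash in Eq. \eqref{eq:kernelhash}. The measure $\mu$ is arbitrary and may be chosen with full knowledge of the data. The result therefore applies to the particle method of \cite{KYNX} and to any other way of training $\mu$.

\begin{theorem}\textsc{(Limits of Learning the Sch\"onberg Measure)}\label{thm:kernel}
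Assume \textbf{(A.1)}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $F_\mu$ is $\eps$-linear with slope $a$, then $a\le2\sqrt\eps$. For the point mass $\mu=\delta_{6\eps}$, it is $\eps$-linear with a slope of at least $0.8\sqrt\eps$.
\item Assume also \textbf{(A.3)}. Let $N=\lfloor(n-1)/2\rfloor$ and $S=\{0,\pm e_1/2,\dots,\pm e_N/2\}\subset\R^N$. If, for some $\mu$, $m$ independent copies of $F_\mu$ form an $\eps$-proportional code of $S$ with probability at least $1/2$, then
\begin{align*}
m\ge c\,\eps^{-5/2}\log n.
\end{align*}
Conversely, for $\mu=\delta_{3\eps}$ and any set of $n$ points, $\lceil C\eps^{-5/2}\log n\rceil$ copies form such a code with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm:kernel} in Appendix \ref{app:kernel}. For the purpose of proportionality, learning the whole measure gains only a constant over choosing one Gaussian bandwidth. At a small slope $a$, the best kernel hash deviates from the line by order $a^2$, whereas the optimum in Eq. \eqref{eq:nonlin} is exponentially small in $1/a^2$.

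\section{Conclusions}

We have shown that the modular hash has the asymptotically optimal slope in high dimension, and the optimal worst-case length up to a constant when $n\ge\eps^{-3}$. No Sch\"onberg measure brings the binary kernel hash to either bound. These results concern proportionality in the worst case, and they leave room for kernel learning to help on structured data. The leading constant of $m_*$ remains open, as does the question whether the modular hash is exactly extremal as $d\to\infty$ for fixed $\eps$.

\appendix

\section{Proof of Main Results}

\noindent\textbf{Notations.} We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $Z$ for a standard normal variable, and $\mathsf H(p)=-p\log p-(1-p)\log(1-p)$. The heat semigroup is $P_sg(x)\df\E g(x+\sqrt sG)$. We use \textbf{(A.1)} without comment to absorb lower order terms. The inequalities of Hoeffding and Bernstein and Gaussian concentration are as in \cite{BLM}.

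We also use an elementary fact about rounding. Let $u,v\in\R$ and $t\sim\mathrm{Uniform}[0,1]$. Then
\begin{align}\label{eq:round}
\big|\lfloor u+t\rfloor-\lfloor v+t\rfloor\big|\in\big\{\lfloor|u-v|\rfloor,\lceil|u-v|\rceil\big\},\quad\text{with mean }|u-v|.
\end{align}
This integer is at least the Lee distance between the two residues modulo $q$, and it equals that distance when $|u-v|\le\ell$.

\subsection{Proof of Theorem \ref{thm:slope}}\label{app:slope}

\subsubsection{The Lower Bound}
Let $0<r=\|x-y\|\le1$ and $w=\kappa G\cdot(x-y)$. By Eq. \eqref{eq:round}, the expected Lee distance of the modular hash lies between $\E[|w|\one_{|w|\le\ell}]$ and $\E|w|$. With $a=\kappa\sqrt{2/\pi}$, this gives
\begin{align}\label{eq:modcurve}
\big(1-e^{-\ell^2/(2\kappa^2)}\big)ar\le\E\,\dL(Q_\kappa(x),Q_\kappa(y))\le ar.
\end{align}
For $\kappa=\ell/\sqrt{2L}$, the hash is therefore $\eps$-linear with slope $\ell/\sqrt{\pi L}$.

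\subsubsection{The Upper Bound}
The main step is the following inequality between volume and perimeter. It applies to sets for which Ledoux's bound on the heat flow is almost an equality.

\begin{proposition}\textsc{(Thickness of Nearly Flat Sets)}\label{prop:thick}
Assume \textbf{(A.1)}. Let $f$ be a jointly measurable random function from a torus $\R^d/\Lambda\Z^d$ to $\{0,1\}$. Let $\av{\cdot}$ denote the average over $f$ and over a uniform point $x$ of the torus, and put $\mathsf N(r)\df\av{\E|f(x+rG)-f(x)|}$. Suppose that, for some $p>0$,
\begin{align}\label{eq:hyp}
\mathsf N(r)\le\sqrt{2/\pi}\,pr\quad\text{for all }r>0,\qquad\mathsf N(1)\ge(1-4\eps)\sqrt{2/\pi}\,p.
\end{align}
Then $2\av f^2\ge p^2(L-4\log L-C)$.
\end{proposition}

We defer the proof to Appendix \ref{app:thick}. Let $F$ be $\eps$-linear with slope $a$. By the triangle inequality, $\E\,\dL(F(x),F(y))\le a\|x-y\|$ at all distances. Put $\rho\df\sqrt d+2\sqrt L$, draw $i\in\Z_q$ uniformly, and define $f_1(x)\df\one_{I_i}(F(x/\rho))$. Then $\E f_1(x)=\ell/q$ for every $x$.

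Gaussian concentration gives $\Prob(\|G\|>\rho)\le\eps^2$, and the Gaussian Poincar\'e inequality gives $\E\|G\|\ge\sqrt{d-1}$. By the Cauchy--Schwarz inequality, $\E[\|G\|\one_{\|G\|>\rho}]\le\eps\sqrt d\le2\eps\,\E\|G\|$. Define
\begin{align*}
p_1\df\sqrt{\frac\pi2}\,\frac{2a}{q}\,\frac{\E\|G\|}{\rho}\ge\sqrt{\frac\pi2}\,\frac{2a}q\Big(1-\frac3L\Big),
\end{align*}
where the inequality uses \textbf{(A.2)}. By Eq. \eqref{eq:arcs}, for every $x$ we have $\E|f_1(x+rG)-f_1(x)|\le\sqrt{2/\pi}\,p_1r$. At $r=1$, the same quantity is at least $(1-3\eps)\sqrt{2/\pi}\,p_1$.

Let $f$ be the periodic extension of $f_1$ from the cube $[0,\Lambda)^d$. For uniform $x$, the point $x+rG$ leaves this cube with probability at most $dr/\Lambda$. Thus, for large $\Lambda$, Eq. \eqref{eq:hyp} holds with some $p\ge p_1$. Proposition \ref{prop:thick} yields
\begin{align*}
\frac{2\ell^2}{q^2}\ge\frac{2\pi a^2}{q^2}\Big(1-\frac6L\Big)(L-4\log L-C),
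\end{align*}
which is the claim after enlarging $C$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:length}}\label{app:length}

\subsubsection{The Upper Bound}\label{app:upper}
Take $m$ independent copies of $Q_\kappa$, where
\begin{align*}
\kappa=\min\big\{1,\ell/\sqrt{2\log(2/\eps)}\big\},\qquad a=\kappa\sqrt{2/\pi},\qquad k=ma.
\end{align*}
Fix a pair at distance $r\le1$, and let $Y$ be its Lee distance in one coordinate. By Eq. \eqref{eq:modcurve}, $|m\E Y-kr|\le\eps k/2$. Given $w=\kappa G\cdot(x-y)$, Eq. \eqref{eq:round} shows that $Y\le1+|w|$ and that $Y\ne0$ with probability at most $|w|$. Hence
\begin{align*}
\E Y^j\le\kappa\,\E\big[|Z|(1+|Z|)^j\big]\le a\,j!\,C^j,\qquad j\ge2.
\end{align*}
By Bernstein's inequality, the total distance deviates from its mean by more than $\eps k/2$ with probability at most $2e^{-c\eps^2ma}$. A union bound over the pairs shows that $m=\lceil Ca^{-1}\eps^{-2}\log n\rceil$ suffices. Finally, $1/a\le C(1+\sqrt L/q)$.

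\subsubsection{The Hard Sets}
Let $c_0$ be a small universal constant, to be fixed in Appendix \ref{app:decode}. Define
\begin{align*}
D\df\lfloor c_0\eps^{-2}\log n\rfloor,\qquad J\df\lceil n^{4/5}\rceil,
\end{align*}
and let $M$ be the power of two in $(L/20,L/10]$. All our points lie in the ball $\mathbb B\subset\R^D$ of radius $1/2$ about the origin. The first ingredient forces a binary code to have a small scale.

\begin{lemma}\textsc{(A Set that Limits the Scale)}\label{lem:scale}
There is a set $\mathcal T\subset\mathbb B$ of at most $\eps^{-1/2}$ points such that every $\eps$-proportional binary code of $\mathcal T$ with length $m$ and scale $k$ satisfies $k\le Cm/\sqrt L$.
\end{lemma}

The second ingredient forces some code-words to have a short description. For a matrix $X\in\R^{D\times M}$ with $\|X\|_{\mathrm{op}}\le1/4$, define
\begin{align*}
\Gamma(X)\df\big\{Xs/\sqrt M:s\in\{\pm1\}^M\big\}\cup\big\{2Xw/\sqrt M:w\in\{0,\pm1\}^M\big\}\subset\mathbb B.
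\end{align*}
This set contains the origin. Let $\chi_1,\dots,\chi_M\in\{\pm1\}^M$ be the rows of a Hadamard matrix. For $\sigma\in\{\pm1\}^M$, with $\odot$ the entry-wise product, put
\begin{align*}
z_i(X,\sigma)\df X(\chi_i\odot\sigma)/\sqrt M\in\Gamma(X),\qquad i=1,\dots,M.
\end{align*}

\begin{lemma}\textsc{(Entropy of the Code-Words)}\label{lem:entropy}
Let $F$ be an $\eps$-proportional binary code of $\Gamma(X)$ with length $m$, scale $k$ and $F(0)=0$. There is a $\sigma$ for which the frequencies $\widehat p_j\df\frac1M\sum_{i}F_j(z_i(X,\sigma))$ satisfy
\begin{align*}
\sum_{j=1}^m\mathsf H(\widehat p_j)\le C\big(k+m^{1/3}(\eps k)^{2/3}\big).
\end{align*}
\end{lemma}

The third ingredient shows that these code-words nevertheless carry much information. Given points $y_1,\dots,y_J$, and with $y_0\df0$, the \textit{table} of a triple $(X,\sigma,F)$ consists of $\sigma$, the number $\dL(F(y_0),F(y_1))$, and the numbers
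\begin{align*}
\dL\big(F(z_i(X,\sigma)),F(y_\beta)\big),\qquad1\le i\le M,\quad0\le\beta\le J.
\end{align*}

\begin{lemma}\textsc{(Decoding)}\label{lem:decode}
There are points $y_1,\dots,y_J$ of norm $1/2$, and a family $\mathcal X$ of at least $e^{DM/10}$ matrices in $\R^{D\times M}$ of operator norm at most $1/4$, with the following property. Let $X,X'\in\mathcal X$. Let $F$ and $F'$ be $2\eps$-proportional codes, over any alphabets, of $\Gamma(X)\cup\{y_1,\dots,y_J\}$ and $\Gamma(X')\cup\{y_1,\dots,y_J\}$. If $(X,\sigma,F)$ and $(X',\sigma,F')$ have the same table, then $X=X'$.
\end{lemma}

These lemmas are proved in Appendix \ref{app:aux}. For $\mathbf X=(X_1,\dots,X_J)\in\mathcal X^J$, define
\begin{align*}
S(\mathbf X)\df\mathcal T\cup\{y_1,\dots,y_J\}\cup\Gamma(X_1)\cup\dots\cup\Gamma(X_J)\subset\mathbb B.
\end{align*}
By \textbf{(A.3)}, we have $3^M\le n^{0.04}$, and so $|S(\mathbf X)|\le n$. Suppose that every $S(\mathbf X)$ has an $\eps$-proportional code in $\Z_q^m$. We prove that $qm\ge c\sqrt LD$ and that $m\ge cD$. Together, these inequalities give the lower bound.

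\subsubsection{The Lower Bound for Small Alphabets}
By Eq. \eqref{eq:arcs}, every $S(\mathbf X)$ has an $\eps$-proportional binary code $F$ of length $m'=qm$. After a translation, $F(0)=0$. Lemmas \ref{lem:scale} and \ref{lem:entropy} provide, for each $\alpha\le J$, a sign vector $\sigma_\alpha$ such that the $M\times m'$ matrix with rows $F(z_i(X_\alpha,\sigma_\alpha))$ satisfies
\begin{align*}
\sum_{j=1}^{m'}\mathsf H(\widehat p_j)\le Cm'/\sqrt L.
\end{align*}
There are $(M+1)^{m'}$ choices of the frequencies, and $\binom{M}{M\widehat p}\le e^{M\mathsf H(\widehat p)}$. Hence there are at most $(M+1)^{m'}e^{CMm'/\sqrt L}$ such matrices.

We record the $J$ words $F(y_\beta)$, the $J$ sign vectors and the $J$ matrices. This record determines all the tables, and so it determines $\mathbf X$ by Lemma \ref{lem:decode}. Counting the records gives
\begin{align*}
\frac{JDM}{10}\le J\Big(m'\log2+M\log2+m'\log(M+1)+\frac{CMm'}{\sqrt L}\Big).
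\end{align*}
We divide by $JM$ and use $M\asymp L$ to obtain $D\le C+Cm'/\sqrt L$. Thus $qm\ge c\sqrt LD$.

\subsubsection{The Lower Bound for Large Alphabets}
Let $F$ be the given $q$-ary code of $S(\mathbf X)$, with scale $k$. Put $k_0\df\eps^{-1}\sqrt{m\log n}$. Let $q'$ be the least even integer with $q'\ge qk_0/k$, and let $k'\df kq'/q\ge k_0$. With independent $t_j\sim\mathrm{Uniform}[0,1]$, define
\begin{align*}
F'_j(x)\df\lfloor q'F_j(x)/q+t_j\rfloor\bmod q'.
\end{align*}
This does not depend on the integer chosen to represent $F_j(x)$. Fix two points, and choose representatives that differ by their Lee distance, which is at most $q/2$. Since $q'$ is even, Eq. \eqref{eq:round} shows that the new Lee distance in coordinate $j$ has mean $q'/q$ times the old one, and that it ranges over an interval of length at most one.

By Hoeffding's inequality, the total distance deviates from its mean by more than $\eps k'$ with probability at most $2e^{-2\eps^2k_0^2/m}=2n^{-2}$. There are fewer than $n^2/2$ pairs. Therefore some choice of the $t_j$ makes $F'$ a $2\eps$-proportional code with scale $k'$.

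Translate so that $F'(0)=0$, and put $W\df m+\lceil2k_0\rceil$. Either $q'=2$ or $k'\le2k_0$. In both cases, each code-word has an integer representative of $\ell_1$ norm at most $W$. The number of such integer vectors is at most
\begin{align*}
2^m\binom{m+W}{m}\le V\df(4eW/m)^m.
\end{align*}
The Lee distances between them are determined by $\min\{q',4W\}$, because they equal the $\ell_1$ distances once $q'\ge4W$. This minimum takes at most $4W\le V$ values.

We record this minimum, together with the representatives of the words $F'(y_\beta)$ and $F'(z_i(X_\alpha,\sigma))$ for $\sigma=(1,\dots,1)$. By Lemma \ref{lem:decode}, the record determines $\mathbf X$. Hence $JDM/10\le(1+J+JM)\log V$. Since $k_0\le C\sqrt{mD}$, we obtain
\begin{align*}
D/m\le30\log\big(C+C\sqrt{D/m}\big).
\end{align*}
It follows that $D/m\le C$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}

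\subsubsection{The Slope}
Let $r=\|x-y\|$ and $\vartheta\df\sqrt{\xi/2}\,Z$. Averaging first over $t$ and then over $b$ in Eq. \eqref{eq:kernelhash} gives, as in \cite{RL},
\begin{align*}
h_\mu(r)\df\Prob\big(F_\mu(x)\ne F_\mu(y)\big)=\frac2\pi\,\E|\sin(r\vartheta)|.
\end{align*}
We have $2|\sin u|-|\sin2u|=2|\sin u|(1-|\cos u|)\ge|\sin u|^3$. Jensen's inequality now gives
\begin{align}\label{eq:cubic}
2h_\mu(1/2)-h_\mu(1)\ge\frac{\pi^2}{4}h_\mu(1/2)^3.
\end{align}
If $F_\mu$ is $\eps$-linear with slope $a$, the left side is at most $\eps a$ and the right side is at least $\pi^2(1-\eps)^3a^3/32$. Hence $a\le2\sqrt\eps$.

For $\mu=\delta_\xi$, we use $|u|-|u|^3/6\le|\sin u|\le|u|$ and $\E|Z|^3=2\E|Z|$. They show that $F_\mu$ is $(\xi/6)$-linear with slope $2\pi^{-3/2}\sqrt\xi$. The choice $\xi=6\eps$ completes part (i). The choice $\xi=3\eps$ and the Bernstein argument of Appendix \ref{app:upper} give the converse statement in part (ii).

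\subsubsection{The Length}
Let $F$ be the code formed by the $m$ copies, and let $p\df h_\mu(1/2)$. Define
\begin{align*}
U_i\df\dL\big(F(0),F(e_i/2)\big),\qquad K_i\df\dL\big(F(e_{2i-1}/2),F(e_{2i}/2)\big).
\end{align*}
Let $\mathcal E$ be the event that $F$ is $\eps$-proportional and $U_1\le10mp$. By Markov's inequality, $\Prob(\mathcal E)\ge0.4$. On $\mathcal E$, the scale satisfies $k\le3U_1\le30mp$, and $k/2\le K_i\le k$. Therefore
\begin{align}\label{eq:walk}
1\le K_i\le30mp,\qquad|U_{2i-1}-U_{2i}|\le2\eps k\le4\eps K_i,\qquad i\le N/2.
\end{align}

Condition on the parameters $(\xi,b,t)$ of all copies. The bits $F_j(e_i/2)$ are then independent, and their laws do not depend on $i$. Condition further on the coordinates in which $F(e_{2i-1}/2)$ and $F(e_{2i}/2)$ differ, for every $i$. The differences $U_{2i-1}-U_{2i}$ become independent sums of $K_i$ fair signs. By the standard lower bound for binomial tails, a sum of $K\ge1$ fair signs exceeds $4\eps K$ in absolute value with probability at least $ce^{-C\eps^2K}$. Equation \eqref{eq:walk} thus implies
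\begin{align*}
0.4\le\big(1-ce^{-C\eps^2mp}\big)^{\lfloor N/2\rfloor},\qquad\text{and hence}\qquad mp\ge c\,\eps^{-2}\log n.
\end{align*}

It remains to show that $p\le C\sqrt\eps$. Let $B$ count the coordinates with $F_j(e_1/2)=F_j(-e_1/2)\ne F_j(0)$. It is binomial with success probability $p'=h_\mu(1/2)-h_\mu(1)/2$, and $p'\ge p^3$ by Eq. \eqref{eq:cubic}. The three points are collinear, so on $\mathcal E$ we have $B\le\frac32\eps k\le45\eps mp$.

If $mp'\ge40$, Chebyshev's inequality gives $B\ge mp'/2$ with probability at least $0.9$. This event meets $\mathcal E$, so $p^2\le90\eps$. If $mp'<40$, then $p^2\le40/(mp)\le C\eps^2$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:thick}}\label{app:thick}
We first show that, seen from a typical boundary point, the set agrees with a half-space up to an error of order $\eps L$. We then bound its volume from below by a boundary integral that tolerates this error.

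\subsubsection{Comparison with Half-Spaces}
Let $g\df P_\delta f$ for a small $\delta>0$. This function is smooth and takes values in $[0,1]$. By Jensen's inequality, $\av{\E|g(x+rG)-g(x)|}\le\mathsf N(r)$. Dividing by $r$ and letting $r\to0$ gives $\av{\|\nabla g\|}\le p$.

Since $f$ is $\{0,1\}$-valued, $\av{f^2}-\av{fP_1f}=\mathsf N(1)/2$. Moreover, $g\to f$ in $L^2$ as $\delta\to0$. We can therefore fix $\delta$ so that
\begin{align}\label{eq:energy}
\frac{(1-5\eps)p}{\sqrt{2\pi}}\le\av{g^2}-\av{gP_1g}=\frac12\int_0^1\av{\nabla g\cdot\nabla P_sg}\mathrm ds.
\end{align}
Let $\nu\df\nabla g(x)/\|\nabla g(x)\|$, with $\nu=e_1$ where the gradient vanishes. Define
\begin{align*}
\eta_s(x)\df\E\Big[|\nu\cdot G|\,\big|g(x+\sqrt sG)-\one_{\nu\cdot G>0}\big|\Big]\ge0.
\end{align*}
For any bounded function $\psi$, we have
\begin{align}\label{eq:grad}
\sqrt s\,\nabla P_s\psi(x)=\E\big[G\,\psi(x+\sqrt sG)\big].
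\end{align}
As $0\le g\le1$, this gives $\sqrt s\,\nu\cdot\nabla P_sg=(2\pi)^{-1/2}-\eta_s$. The right side of Eq. \eqref{eq:energy} thus equals
\begin{align*}
\frac{\av{\|\nabla g\|}}{\sqrt{2\pi}}-\int_0^1\av{\|\nabla g\|\,\eta_s}\frac{\mathrm ds}{2\sqrt s}.
\end{align*}
The last integral is consequently at most $2\eps p$. Hence there is an $s\in[1-1/L,1]$, fixed from now on, such that
\begin{align}\label{eq:flat}
(1-5\eps)p\le\av{\|\nabla g\|}\le p,\qquad\av{\|\nabla g\|\,\eta_s}\le4\eps Lp.
\end{align}

\subsubsection{A Boundary Integral for the Volume}
Put $t\df s/2$ and $u\df P_tg$. Among $[0,1]$-valued functions with a given Gaussian mean, the correlation with a linear form is largest for the indicator of a half-space. With Eq. \eqref{eq:grad}, this gives the estimate of \cite{BL},
\begin{align}\label{eq:BL}
\sqrt t\,\|\nabla u\|\le\phi(\Phi^{-1}(u)).
\end{align}
Let $\lambda\df\sqrt{L-4\log L}$. Define a non-decreasing Lipschitz function $\Theta$ on $\R$ by $\Theta(0)=0$ and
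\begin{align*}
\Theta'(y)=\frac{y}{\phi(\Phi^{-1}(y))^2}\quad\text{for }\Phi(-\lambda)<y<\Phi(\lambda),
\end{align*}
with $\Theta'=0$ elsewhere. Its Lipschitz constant is at most $A\df2\pi e^{\lambda^2}=2\pi/(\eps L^4)$.

Equation \eqref{eq:BL} implies $t\,\nabla u\cdot\nabla(\Theta\circ u)\le u$ almost everywhere. The operator $P_t$ is self-adjoint and commutes with $\nabla$. Using Eq. \eqref{eq:grad} again, we obtain
\begin{align}\label{eq:volume}
\av f=\av u\ge t\av{\nabla g\cdot\nabla P_t(\Theta\circ u)}=\sqrt t\av{\|\nabla g\|\,\E[v\,\Theta(U)]}.
\end{align}
Here $G_1$ is a standard Gaussian vector, $v\df\nu\cdot G_1$, and $U\df u(x+\sqrt tG_1)$.

\subsubsection{Evaluating the Boundary Integral}
Fix $g$ and $x$. For an exact half-space we would have $U=\Phi(v)$. The function $\Psi\df\Theta\circ\Phi$ has derivative $\Phi/\phi$ on $(-\lambda,\lambda)$ and zero outside. Gaussian integration by parts gives
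\begin{align}\label{eq:mainterm}
\E[v\Psi(v)]=\int_{-\lambda}^\lambda\Phi(y)\,\mathrm dy=\lambda.
\end{align}

To compare $U$ with $\Phi(v)$, let $G_2$ be an independent copy of $G_1$. Put $v'\df\nu\cdot G_2$ and $G=(G_1+G_2)/\sqrt2$, so that $U=\E[g(x+\sqrt sG)\mid G_1]$. With $\zeta\df L^{-2}$, define
\begin{align*}
\Delta\df\E\Big[\big|g(x+\sqrt sG)-\one_{v+v'>0}\big|\,\one_{|v+v'|>\zeta}\,\Big|\,G_1\Big].
\end{align*}
Then $0\le\Delta\le1$ and $\E\Delta\le\sqrt2\,\eta_s/\zeta$. On the slab $|v+v'|\le\zeta$ we use only $0\le g\le1$. This gives
\begin{align*}
\Phi(v-\zeta)-\Delta\le U\le\Phi(v+\zeta)+\Delta.
\end{align*}
Since $\Theta$ is non-decreasing and $A$-Lipschitz, it follows that
\begin{align}\label{eq:split}
|\Theta(U)-\Psi(v)|\le\Psi(v+\zeta)-\Psi(v-\zeta)+A\Delta.
\end{align}

We bound the two errors separately. If $|y|\le\lambda$ and $|v-y|\le\zeta$, then $\phi(v)\le e^{\lambda\zeta}\phi(y)$. Therefore
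\begin{align*}
\E\big[|v|\big(\Psi(v+\zeta)-\Psi(v-\zeta)\big)\big]&=\int_{-\lambda}^\lambda\frac{\Phi(y)}{\phi(y)}\,\E\big[|v|\one_{|v-y|\le\zeta}\big]\mathrm dy\\
&\le4\lambda\zeta(\lambda+\zeta)e^{\lambda\zeta}\le C/L.
\end{align*}
For the second error, we have
\begin{align*}
\E[|v|\Delta]\le2\sqrt L\,\E\Delta+\E\big[|v|\one_{|v|>2\sqrt L}\big]\le3L^{5/2}\eta_s+\eps^2.
\end{align*}
We insert these estimates and Eqs. \eqref{eq:mainterm} and \eqref{eq:split} into Eq. \eqref{eq:volume}. By Eq. \eqref{eq:flat},
\begin{align*}
\frac{\av f}{\sqrt t}\ge(1-5\eps)p\lambda-\frac{Cp}{L}-\frac{2\pi p}{\eps L^4}\big(12\eps L^{7/2}+\eps^2\big)\ge p\Big(\lambda-\frac C{\sqrt L}\Big).
\end{align*}
Squaring and using $2t\ge1-1/L$ gives $2\av f^2\ge p^2(\lambda^2-C)$. \hfill$\blacksquare$

\section{Proofs of auxiliary results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:scale}}
Let $R$ be an odd integer in $[L/4-2,L/4]$, and let $T_R(x)=\sum_{i=1}^Rc_ix^i$ be the Chebyshev polynomial of degree $R$. It satisfies $\sum_ic_i=1$ and $(\sum_i|c_i|)^2\le(1+\sqrt2)^{2R}\le6^R$.

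Let $\mathcal T$ consist of $R\,6^R$ mutually orthogonal vectors, with $6^R$ vectors of squared norm $i/(4R)$ for each $i=1,\dots,R$. This is possible because $R\,6^R\le\eps^{-1/2}\le D$. Give each vector $x$ of the $i$th kind the weight $\tau_x\df6^{-R}c_i$. The weights sum to one. After correcting for the diagonal terms, we have
\begin{align*}
\sum_{x,y\in\mathcal T}\tau_x\tau_y\|x-y\|\ge\frac1{2\sqrt R}\sum_{i,i'}c_ic_{i'}\sqrt{i+i'}-1.
\end{align*}
The identity $\sqrt s=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-st})t^{-3/2}\mathrm dt$ gives
\begin{align*}
\sum_{i,i'}c_ic_{i'}\sqrt{i+i'}=\frac1{2\sqrt\pi}\int_0^\infty\big(1-T_R(e^{-t})^2\big)t^{-3/2}\,\mathrm dt.
\end{align*}
Write $e^{-t}=\cos\theta$, so that $1-T_R(e^{-t})^2=\sin^2R\theta\ge0$. For $\theta\le1$ we have $\theta^2/2\le t\le\theta^2$. Thus $\sin^2R\theta\ge1/2$ when $\pi^2/(16R^2)\le t\le\pi^2/(8R^2)$. This interval alone shows that the last display is at least $R/10$.

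Now let $F$ be a binary code as in the lemma, and put $a_j\df\sum_x\tau_xF_j(x)\in\R$. Then
\begin{align*}
k\Big(\frac{\sqrt R}{20}-1-6^R\eps\Big)\le\sum_{x,y}\tau_x\tau_y\,\dL(F(x),F(y))=\sum_{j=1}^m2a_j(1-a_j)\le\frac m2.
\end{align*}
The claim follows from $6^R\eps\le1$ and $R\asymp L$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:entropy}}
Draw $s\in\{\pm1\}^M$ and $I\subset\{1,\dots,M\}$ uniformly and independently. Let $s_I$ agree with $s$ on $I$ and vanish elsewhere. Consider the following three points of $\Gamma(X)$:
\begin{align*}
z\df Xs/\sqrt M,\qquad w\df2Xs_I/\sqrt M,\qquad w'\df2Xs_{I^c}/\sqrt M.
\end{align*}
The points $w$ and $w'$ have the same law, and $z$ is their midpoint. Define
\begin{align*}
p_j\df\E F_j(z),\qquad b_j\df\E F_j(w),\qquad\gamma_j\df\Prob\big(F_j(z)=1,\ F_j(w)=F_j(w')=0\big).
\end{align*}
Since $F(0)=0$ and $\|w\|\le1/2$, we have $\sum_jb_j\le k$. Collinearity gives
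\begin{align*}
\sum_j\gamma_j\le\frac12\E\big[\dL(F(w),F(z))+\dL(F(z),F(w'))-\dL(F(w),F(w'))\big]\le\frac32\eps k.
\end{align*}

Bonami's inequality \cite{Bon} states that $\sum_A2^{-|A|}\widehat g(A)^2\le(\E|g|^{3/2})^{4/3}$ for every $g:\{\pm1\}^M\to\R$, where the $\widehat g(A)$ are the Fourier--Walsh coefficients. For $g(s)=F_j(Xs/\sqrt M)$, it yields
\begin{align*}
\E\big[\E[g\mid s_I]^2\big]=\sum_A\Prob(A\subset I)\,\widehat g(A)^2\le p_j^{4/3}.
\end{align*}
The point $w$ is a function of $s_I$. Hence the Cauchy--Schwarz inequality gives $\E[F_j(z)F_j(w)]\le b_j^{1/2}p_j^{2/3}$, and the same bound holds for $w'$. Consequently,
\begin{align*}
p_j\le\gamma_j+2b_j^{1/2}p_j^{2/3}.
\end{align*}
For each $j$, either $p_j\le2\gamma_j$ or $p_j^{2/3}\le16b_j$. By H\"older's inequality,
\begin{align*}
\sum_jp_j^{2/3}\le16k+m^{1/3}(3\eps k)^{2/3}.
\end{align*}

Finally, let $\sigma$ be uniform. Each $\chi_i\odot\sigma$ is then uniform, so $\E\widehat p_j=p_j$. Concavity gives $\E\,\mathsf H(\widehat p_j)\le\mathsf H(p_j)\le Cp_j^{2/3}$. We sum over $j$ and choose a $\sigma$ for which the sum is at most its mean. \hfill$\blacksquare$

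\subsection{Proof of Lemma \ref{lem:decode}}\label{app:decode}
A uniform sign matrix $B\in\{\pm1\}^{D\times M}$ satisfies
\begin{align*}
\E\|B^{\mathsf T}B/D-\mathrm{Id}\|_{\mathrm F}^2=M(M-1)/D\le1/2.
\end{align*}
Hence at least half of all sign matrices have $\|B\|_{\mathrm{op}}^2\le2D$. By Hoeffding's inequality, a Hamming ball of radius $DM/4$ contains at most a fraction $e^{-DM/8}$ of all sign matrices. A greedy choice therefore gives at least $\frac12e^{DM/8}\ge e^{DM/10}$ matrices with this norm bound, any two of which differ in at least $DM/4$ entries. Let $\mathcal X$ consist of these matrices divided by $6\sqrt D$. For distinct $X,X'\in\mathcal X$, we then have
\begin{align}\label{eq:packing}
\|X\|_{\mathrm{op}}\le1/4,\qquad\|X-X'\|_{\mathrm F}^2\ge M/36.
\end{align}

Let $\mathcal Z\df\{Xs/\sqrt M:X\in\mathcal X,\ s\in\{\pm1\}^M\}$, a set of at most $2^{DM+M}$ points. Draw $y_1,\dots,y_J$ independently and uniformly from the sphere of radius $1/2$. Fix $z,z'\in\mathcal Z$ with $\|z-z'\|\ge1/6$. If $\theta$ is a uniform unit vector in $\R^D$, the standard lower bound for spherical caps gives
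\begin{align*}
\Prob\big(|(z-z')\cdot y_1|>25\eps\big)\ge\Prob(|\theta_1|>300\eps)\ge ce^{-C\eps^2D}\ge cn^{-1/20}.
\end{align*}
The last step fixes the constant $c_0$. By \textbf{(A.3)}, $DM\le n^{2/3}\log^2n$, and so $|\mathcal Z|^2\exp(-cJn^{-1/20})<1$. We can therefore fix the points so that
\begin{align}\label{eq:query}
\max_\beta|(z-z')\cdot y_\beta|>25\eps\quad\text{for all }z,z'\in\mathcal Z\text{ with }\|z-z'\|\ge1/6.
\end{align}

Suppose now that $X\ne X'$ have the same table. The vectors $(\chi_i\odot\sigma)/\sqrt M$ form an orthonormal basis of $\R^M$. By Eq. \eqref{eq:packing}, there is an $i$ for which $z=z_i(X,\sigma)$ and $z'=z_i(X',\sigma)$ satisfy $\|z-z'\|\ge1/6$.

Let $k$ and $k'$ be the scales of the two codes. The common entry for the pair $(y_0,y_1)$ gives $|k/k'-1|\le9\eps$. The common entry with indices $(i,\beta)$ then gives
\begin{align*}
\big|\|z-y_\beta\|-\|z'-y_\beta\|\big|\le4\eps+9\eps(1+2\eps)\le14\eps,\qquad0\le\beta\le J.
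\end{align*}
All the points lie in $\mathbb B$, and $y_0=0$. Hence, for every $\beta$,
\begin{align*}
2|(z-z')\cdot y_\beta|\le\big|\|z\|^2-\|z'\|^2\big|+\big|\|z-y_\beta\|^2-\|z'-y_\beta\|^2\big|\le42\eps.
\end{align*}
This contradicts Eq. \eqref{eq:query}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AS} R. Alexander and K. B. Stolarsky, \textit{Extremal problems of distance geometry related to energy integrals}, Trans. Amer. Math. Soc. \textbf{193} (1974).

\bibitem{AK} N. Alon and B. Klartag, \textit{Optimal compression of approximate inner products and dimension reduction}, FOCS, 2017.

\bibitem{BL} D. Bakry and M. Ledoux, \textit{L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator}, Invent. Math. \textbf{123} (1996).

\bibitem{Bon} A. Bonami, \textit{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier \textbf{20} (1970).

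\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \textit{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{Bou} P. T. Boufounos, \textit{Universal rate-efficient scalar quantization}, IEEE Trans. Inform. Theory \textbf{58} (2012).

\bibitem{BRM} P. T. Boufounos, S. Rane, and H. Mansour, \textit{Representation and coding of signal geometry}, Inf. Inference \textbf{6} (2017).

\bibitem{Cha} M. Charikar, \textit{Similarity estimation techniques from rounding algorithms}, STOC, 2002.

\bibitem{CK} J. Cheeger and B. Kleiner, \textit{Metric differentiation, monotonicity and maps to $L^1$}, Invent. Math. \textbf{182} (2010).

\bibitem{CJWW} K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei, \textit{On the relative error of random Fourier features for preserving kernel distance}, arXiv:2210.00244 (2022).

\bibitem{DIIM} M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni, \textit{Locality-sensitive hashing scheme based on $p$-stable distributions}, SoCG, 2004.

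\bibitem{DMS} S. Dirksen, S. Mendelson, and A. Stollenwerk, \textit{Sharp estimates on random hyperplane tessellations}, SIAM J. Math. Data Sci. \textbf{4} (2022).

\bibitem{DS} S. Dirksen and A. Stollenwerk, \textit{Binarized Johnson--Lindenstrauss embeddings}, arXiv preprint (2020).

\bibitem{GW} B. Gorodissky and T. Wagner, \textit{Locality sensitive hashing for $p$-exponential kernels with applications to density estimation}, arXiv:2610.05174 (2026).

\bibitem{Jac} L. Jacques, \textit{A quantized Johnson--Lindenstrauss lemma: the finding of Buffon's needle}, IEEE Trans. Inform. Theory \textbf{61} (2015).

\bibitem{JR} A. Jim\'enez and B. Raj, \textit{Privacy preserving distance computation using somewhat-trusted third parties}, ICASSP, 2017.

\bibitem{KYNX} M. B. Khuzani, Y. Ye, S. Napel, and L. Xing, \textit{A mean-field theory for learning the Sch\"onberg measure of radial basis functions}, arXiv:2006.13330 (2020).

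\bibitem{LN} K. G. Larsen and J. Nelson, \textit{Optimality of the Johnson--Lindenstrauss lemma}, FOCS, 2017.

\bibitem{Led} M. Ledoux, \textit{Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space}, Bull. Sci. Math. \textbf{118} (1994).

\bibitem{LR} J. R. Lee and P. Raghavendra, \textit{Coarse differentiation and multi-flows in planar graphs}, Discrete Comput. Geom. \textbf{43} (2010).

\bibitem{MN} E. Mossel and J. Neeman, \textit{Robust dimension free isoperimetry in Gaussian space}, Ann. Probab. \textbf{43} (2015).

\bibitem{RL} M. Raginsky and S. Lazebnik, \textit{Locality-sensitive binary codes from shift-invariant kernels}, NIPS, 2009.

\bibitem{Sch} I. J. Schoenberg, \textit{Metric spaces and completely monotone functions}, Ann. of Math. \textbf{39} (1938).

\bibitem{YCP} X. Yi, C. Caramanis, and E. Price, \textit{Binary embedding: fundamental limits and fast algorithm}, ICML, 2015.

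\end{thebibliography}

\end{document}
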